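# Lower Bounds for Convex Maximization over Discrete Co-monotone Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Li showed that $\mathcal O(n^{2r})$ candidate supports suffice to maximize a convex function of fixed rank $r$ over a co-monotone subset of $\mathbb R^n$. We ask how short a list of candidates can be when the set is discrete. For binary sets and $r=2$ we determine the exponent: some sets need more than $n^2/16$ candidates, and $\mathcal O(n^2\log n)$ always suffice. Binary co-monotone sets are therefore polynomially harder than matroids, for which the answer is $\Theta(n^{4/3})$. For binary sets and fixed $r\ge3$ we prove the bounds $\Omega(n^{(4r-2)/3})$ and $\mathcal O(n^{2r-2}\log^2 n)$. For permutation-invariant sets whose entries take $q$ values, with $2\le q\le r$ fixed, the worst-case number of candidate solutions lies between $\Omega(n^{r+q-4})$ and $\mathcal O(n^{r+q-2})$. The lower bounds apply to every algorithm that sees the objective only through values and subgradients.

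## 1 Introduction

We consider the problem

$$\max\ f(Ax)\quad\text{s.t. } x\in\mathcal X, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is finite and nonempty, $A\in\mathbb R^{r\times n}$, and $f:\mathbb R^r\to\mathbb R$ is convex. The rank $r\ge2$ is a constant.

Han, Li and Li [9] identified a property of the feasible set, finite or not, under which (1) reduces to polynomially many subproblems with prescribed support. Say that a permutation $\pi$ *sorts* a vector $v$ if $v_{\pi(1)}\ge\dots\ge v_{\pi(n)}$.

**Definition 1 ([9]).** *A finite set $\mathcal X$ is* co-monotone *if every permutation $\pi$ can be assigned a permutation $\mathcal M(\pi)$ with the following property: whenever $\pi$ sorts $v$, some maximizer of $v^\top x$ over $\mathcal X$ is sorted by $\mathcal M(\pi)$.*

Matroids and permutation-invariant sets are the main examples. The method of [9] builds a list of candidates from $\mathcal X$ and $A$, and consults $f$ only afterwards. We study how far such lists can be shortened.

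### 1.1 The number of candidates

Let $V(\mathcal X,A)$ be the number of vertices of $\operatorname{conv}(A\mathcal X)$. This is the length of the shortest list of solutions that contains an optimum of (1) for every convex $f$. Up to a constant factor, it also bounds the number of evaluations of $f$ from below (Proposition 1). We study two worst cases:

- $B_r(n)$ is the maximum of $V(\mathcal X,A)$ over all $A$ and all co-monotone $\mathcal X\subseteq\{0,1\}^n$. Here a solution is the same thing as a support.
- $P_{r,q}(n)$ is the maximum over all $A$ and all permutation-invariant $\mathcal X\subseteq\{0,\dots,q-1\}^n$.

Table 1 collects the bounds.

**Table 1.** Worst-case number of candidate solutions

| | Earlier lower bound | New lower bound | New upper bound | Earlier upper bound |
|---|---|---|---|---|
| $B_2(n)$ | $\Omega(n^{4/3})$ | $n^2/16$ | $\mathcal O(n^2\log n)$ | $\mathcal O(n^3)$ |
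| $B_r(n)$, $r\ge3$ | $\Omega(n^{(4r-4)/3})$ | $\Omega(n^{(4r-2)/3})$ | $\mathcal O(n^{2r-2}\log^2n)$ | $\mathcal O(n^{2r-1})$ |
| $P_{r,q}(n)$, $4\le q\le r$ | $n^{r-1}e^{\Omega(\sqrt{\log n})}$ | $\Omega(n^{r+q-4})$ | $\mathcal O(n^{r+q-2})$ | – |

### 1.2 Literature review

*Co-monotone sets.* The general bound of [9] is $\mathcal O(n^{2r})$ supports. Its proof visits $\mathcal O(n^{2r-2})$ permutations. A permutation sorts only $n+1$ binary vectors, so the same proof gives $B_r(n)=\mathcal O(n^{2r-1})$. For permutation-invariant sets, a lifting by threshold parameters gives $\mathcal O(n^{r+3})$ supports, which the arXiv version of [9] lowers to $\mathcal O(n^{r+1})$. The cost of optimizing over one support is left to an oracle.

*Matroids.* Onn [13] proved that $\mathcal O(n^{2r-2})$ candidates suffice for the bases of a matroid, and Onn and Rothblum [14] treated sets with few edge directions. In rank two the exact order for matroid bases is $n^{4/3}$, by the upper bound of Dey [4] and the construction of Eppstein [7]. A direct sum of $r-1$ of Eppstein's matroids gives $\Omega(n^{4(r-1)/3})$. We know of no larger published lower bound for binary co-monotone sets.

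*Symmetric sets and sums of point sets.* For the binary vectors with $k$ ones, counting vertices is the $k$-set problem; see [11]. Tóth's construction [18] gives the earlier bound in the last row of Table 1.

*Techniques.* Bílka et al. [2] and Koiran et al. [10] obtain many points in convex position by placing sums of points on a parabola, and our constructions share that idea. The pigeonhole step in Section 6 is Behrend's [1]. The recursion in Section 5 follows the use of unions and Minkowski sums in Eppstein's work on parametric closure [8]. Related $n\log n$ bounds appear in [16, 17].

### 1.3 Contributions and outline

(i) Section 2 relates vertices to candidate lists and to oracle complexity.

(ii) Section 3 constructs a binary co-monotone set that needs more than $n^2/16$ supports in rank two, and derives the lower bound for higher ranks.

(iii) Section 4 shows that, once the signs of the cost vector are fixed, every binary co-monotone set behaves like a nested sequence of matroids.

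(iv) Section 5 uses this structure to bound $B_r(n)$ from above. In rank two, the construction is optimal up to a factor $\mathcal O(\log n)$.

(v) Section 6 determines the exponent of $P_{r,q}(n)$ to within $2$ when $q\le r$. Already $r$ distinct values force $\Omega(n^{2r-4})$ evaluations of $f$. Thus the halving of the exponent for permutation-invariant sets does not carry over from supports to solutions.

### 1.4 Notations and definitions

We identify binary vectors with subsets of $[n]=\{1,\dots,n\}$, and write $v(S)=\sum_{i\in S}v_i$, $S+e=S\cup\{e\}$ and $S-e=S\setminus\{e\}$. Two sets are *nested* if one contains the other. For $\lambda\in\mathbb R^{r-1}$, put

$$v(\lambda)=A^\top\binom{\lambda}{1},\qquad h_A(\lambda)=\max_{x\in\mathcal X}v(\lambda)^\top x .$$

We specify $A$ by giving the affine *weights* $v_i(\lambda)$. A *piece* of a convex piecewise affine function is an affine function that agrees with it on a nonempty open set. Implied constants depend only on $r$ and $q$.

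## 2 Vertices and candidates

This section records two elementary facts about $V(\mathcal X,A)$.

**Lemma 1.** *(i) $V(\mathcal X,A')\ge V(\mathcal X,A)$ for all $A'$ sufficiently close to $A$.*

*(ii) $V(\mathcal X,A)$ is at least the number of pieces of $h_A$, and at most the total number of pieces of $h_A$ and $h_{-A}$.*

*(iii) Distinct points of $\mathcal X$, each the unique maximizer of $v(\lambda)$ for some $\lambda$, give distinct pieces of $h_A$.*

*Proof.* (i) Let $c$ expose a vertex $y$. For $A'$ near $A$, every maximizer of $c^\top A'x$ satisfies $Ax=y$. Hence $\operatorname{conv}(A'\mathcal X)$ has a vertex near each vertex $y$.

(ii) A point of $A\mathcal X$ is a vertex exactly when it maximizes a nonempty open set of linear functions $c$. Such a set contains an open subset on which $c_r>0$ or one on which $c_r<0$. Now scale $c_r$ to $\pm1$.

(iii) A unique maximizer stays optimal for nearby $\lambda$, and no other point of $\mathcal X$ has the same image. □

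By (i), the maxima $B_r(n)$ and $P_{r,q}(n)$ do not change if $A$ is required to be generic, or to have rank $r$ when $n\ge r$.

**Proposition 1.** *Let $V=V(\mathcal X,A)$.*

*(i) The shortest list of points of $\mathcal X$ that contains an optimum of (1) for every convex $f$ has length $V$.*

*(ii) Suppose that a randomized algorithm knows $\mathcal X$ and $A$, and queries the value and a subgradient of $f$ at no more than $t$ points of $\mathbb R^r$. Then for some convex $f$ it solves (1) with probability at most $(t+1)/V$.*

*Proof.* (i) A convex function attains its maximum over a polytope at a vertex, and each vertex is the only maximizer of some linear function.

(ii) Let $y^1,\dots,y^V$ be the vertices, and let $c^j$ expose $y^j$. Choose $\eta>0$ so small that

$$g_j(y)=(c^j)^\top(y-y^j)+\eta\|y-y^j\|^2$$

is negative on $A\mathcal X\setminus\{y^j\}$ for every $j$. Put

$$f_0=\max_j g_j,\qquad f_j(y)=\max\{f_0(y),\ (c^j)^\top(y-y^j)+\varepsilon\}.$$

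For small $\varepsilon>0$, the point $y^j$ is the only maximizer of $f_j$ on $A\mathcal X$. Moreover, $f_j=f_0$ outside the closed ball of radius $\sqrt{\varepsilon/\eta}$ about $y^j$, and these balls are disjoint.

Fix the random bits and run the algorithm on $f_0$. It queries at most $t$ balls and outputs one point. It behaves identically on every $f_j$ whose ball it missed, so it succeeds for at most $t+1$ values of $j$. Averaging over the random bits proves the claim. □

## 3 Lower bounds for binary sets

This section constructs the hard binary sets. The starting point is the identity

$$(\alpha+\beta)(\alpha i^2+\beta j^2)=(\alpha i-\beta j)^2+\alpha\beta\,(i+j)^2. \tag{2}$$

It expresses the square of $\alpha i-\beta j$, which can take quadratically many values, through separate functions of $i$, $j$ and $i+j$.

Fix $N\ge1$, and let $\alpha=N+1$ and $\beta=N+2$. Give the set $E=\{a_1,\dots,a_N,b_1,\dots,b_N\}$ the weights

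$$w_\lambda(a_t)=2\alpha\lambda-\alpha(\alpha+\beta)(2t-1),\qquad w_\lambda(b_t)=-2\beta\lambda-\beta(\alpha+\beta)(2t-1), \tag{3}$$

where $\lambda\in\mathbb R$. For $0\le i,j\le N$, let $\xi_{ij}=\alpha i-\beta j$ and $S_{ij}=\{a_1,\dots,a_i,b_1,\dots,b_j\}$.

**Lemma 2.** *The numbers $\xi_{ij}$ are distinct. If $S\subseteq E$ contains $i$ of the elements $a_t$ and $j$ of the elements $b_t$, then*

$$w_\lambda(S)\le\lambda^2-(\lambda-\xi_{ij})^2-\alpha\beta|S|^2,$$

*with equality exactly when $S=S_{ij}$.*

*Proof.* Suppose $\xi_{ij}=\xi_{i'j'}$. Since $\alpha$ and $\beta$ are coprime, $\beta$ divides $i-i'$. As $\beta>N$, we get $i=i'$ and then $j=j'$.

Both sequences in (3) decrease strictly in $t$. Hence $S_{ij}$ is the unique best set with the given counts, and its weight is $2\lambda\xi_{ij}-(\alpha+\beta)(\alpha i^2+\beta j^2)$. Apply (2). □

The term $-\alpha\beta|S|^2$ depends only on the size of $S$. A co-monotone set can cancel it.

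**Theorem 1.** *For every $n\ge4$, we have $B_2(n)\ge(\lfloor n/4\rfloor+1)^2>n^2/16$.*

*Proof.* Let $N=\lfloor n/4\rfloor$. Add elements $z_1,\dots,z_{2N}$ to $E$, and define

$$\mathcal X_N=\big\{S\cup\{z_1,\dots,z_{|S|}\}:\ S\subseteq E\big\}.$$

The remaining $n-4N$ coordinates are always zero.

*Co-monotonicity.* Given $\pi$, list $E$ as $e_1,\dots,e_{2N}$ in the order of $\pi$. Let $\mathcal M(\pi)$ be $e_1,z_1,e_2,z_2,\dots,e_{2N},z_{2N}$, followed by the zero coordinates. Suppose that $\pi$ sorts $v$. Among the members with $|S|=k$, the set $\{e_1,z_1,\dots,e_k,z_k\}$ has the largest weight. So some initial segment of $\mathcal M(\pi)$ is optimal.

*Vertices.* Use the weights (3) on $E$, and give $z_t$ the constant weight $\alpha\beta(2t-1)$. Then $\{z_1,\dots,z_k\}$ has weight $\alpha\beta k^2$. By Lemma 2, a member with counts $(i,j)$ has weight at most $\lambda^2-(\lambda-\xi_{ij})^2$, with equality only for $S=S_{ij}$. At $\lambda=\xi_{ij}$, the member built from $S_{ij}$ is therefore the unique maximizer. Lemma 1 gives $(N+1)^2$ vertices. □

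Two features of the example are worth noting.

- The matrix has integer entries of absolute value $\mathcal O(n^3)$, so the bound does not depend on large numbers.
- The example is not a small matroid in disguise. Planar images of matroid base polytopes on $m$ elements have $\mathcal O(m^{4/3})$ vertices [4]. If $\operatorname{conv}(\mathcal X_N)$ is an affine image of such a polytope, then $m=\Omega(N^{3/2})$.

For higher ranks we use Eppstein's theorem [7]: there are matroids on at most $n$ elements, with weights affine in one parameter, whose maximum base weight has $\Omega(n^{4/3})$ pieces.

**Corollary 1.** *For every fixed $r\ge2$, we have $B_r(n)=\Omega(n^{(4r-2)/3})$.*

*Proof.* Take the Cartesian product of $\mathcal X_N$ with the base families of $r-2$ of Eppstein's matroids, allowing $\lfloor n/(r-1)\rfloor$ coordinates for each factor. To define $\mathcal M(\pi)$, list the elements of the greedy bases for $\pi$, then the interleaved sequence from Theorem 1, and then all other elements. The greedy bases are optimal for every vector sorted by $\pi$ [6]. Hence some initial segment is optimal, and the product is co-monotone.

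Let the weights in the $l$-th factor depend only on $\lambda_l$. Then $h_A$ is a sum of functions of separate variables, so it has $\Omega(n^2\cdot n^{4(r-2)/3})$ pieces. □

## 4 The structure of binary co-monotone sets

In this section, $\mathcal X\subseteq\{0,1\}^n$ is an arbitrary co-monotone set. The set $\mathcal X_N$ comes from a *flag matroid* [3]: its members of each size are the bases of a matroid, and the greedy bases are nested. This can fail in general.

*Example 1.* Let $\mathcal X$ consist of the singletons of $[4]$, the set $D=\{1,2,3\}$, and $[4]$. If $\pi$ starts with $i\in D$, one of $\{i\}\subset D\subset[4]$ is optimal. If $\pi$ starts with $4$, then $D$ is no better than $[4]$ when $v_4\ge0$, and no better than $\{4\}$ when $v_4<0$. Thus $\mathcal X$ is co-monotone, although the best singleton need not lie in $D$.

We show that a flag structure does exist within each orthant of cost vectors. Below, $L\gg M\gg1$ are constants so large that the terms of an objective are optimized lexicographically. We also use that complementing every member of $\mathcal X$ preserves co-monotonicity, as one sees by negating $v$ and reversing both permutations.

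### 4.1 Exchange properties

**Lemma 3.** *Suppose that one permutation sorts both $u$ and $v$, and that $S$ is the unique maximizer of $u$ over $\mathcal X$. Then some maximizer of $v$ is nested with $S$.*

*Proof.* By Definition 1, one permutation sorts both $S$ and some maximizer of $v$. Both sets are initial segments of that permutation. □

The next lemma is a one-sided version of the exchange axiom for M$^\natural$-convex sets [12].

**Lemma 4.** *Let $S,T\in\mathcal X$.*

*(i) If $|T|\le|S|$ and $e\in T\setminus S$, then $S+e\in\mathcal X$, or $S+e-g\in\mathcal X$ for some $g\in S\setminus T$.*

*(ii) If $|T|\ge|S|$ and $e\in S\setminus T$, then $S-e\in\mathcal X$, or $S-e+g\in\mathcal X$ for some $g\in T\setminus S$.*

*Proof.* Part (ii) follows from (i) by complementation. Suppose that (i) fails, and consider the following vectors, which one permutation sorts.

| | $S\cap T$ | $e$ | $S\setminus T$ | rest |
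|---|---|---|---|---|
| $u$ | $L$ | $1$ | $1$ | $-L$ |
| $v$ | $L$ | $L$ | $-1$ | $-1$ |

The maximizers of $u$ are the largest members between $S\cap T$ and $S+e$. Since (i) fails, $S$ is the only one. The maximizers of $v$ are the smallest members containing $(S\cap T)+e$. Each contains $e$ and has at most $|T|\le|S|$ elements, so none is nested with $S$. This contradicts Lemma 3. □

### 4.2 A flag of matroids in each orthant

Fix $Z\subseteq[n]$ and let $W=[n]\setminus Z$. Call $v$ *$Z$-regular* if its entries are distinct, positive on $Z$ and negative on $W$. For such $v$,

$$v(S)=v(Z)-\sum_{i\in S\triangle Z}|v_i|. \tag{4}$$

Call $S\in\mathcal X$ *minimal* if no $T\in\mathcal X$ satisfies $T\triangle Z\subsetneq S\triangle Z$. By (4), every maximizer of a $Z$-regular vector is minimal.

The *type* of $S$ is the pair $(a(S),b(S))=(|Z\setminus S|,\,|S\cap W|)$. Complementing all members and interchanging $Z$ with $W$ preserves $S\triangle Z$ and interchanges $a$ with $b$. We refer to this operation as *the symmetry*.

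**Lemma 5.** *Let $S$ be minimal. If $T\in\mathcal X$ satisfies $a(T)\le a(S)$ and $b(T)\le b(S)$, then $T$ and $S$ have the same type.*

*Proof.* Take a counterexample $T$ with $|S\triangle T|$ as small as possible. By the symmetry, assume $|T|\le|S|$.

Suppose that some $e\in W$ lies in $T\setminus S$. By Lemma 4(ii), $\mathcal X$ contains $T-e$, or $T-e+g$ with $g\in S\setminus T$. Neither move increases $a$ or $b$, so we obtain a counterexample closer to $S$. Hence $T\cap W\subseteq S$.

Now consider the following vectors.

| | $S\cap Z$ | $Z\setminus S$ | $S\cap W$ | $W\setminus S$ |
|---|---|---|---|---|
| $u$ | $1$ | $0$ | $0$ | $-1$ |
| $v$ | $M$ | $M$ | $-1$ | $-L$ |

The maximizers of $u$ are the members $U$ with $U\triangle Z\subseteq S\triangle Z$, so $S$ is the only one. By Lemma 3, some maximizer $U$ of $v$ is nested with $S$. The choice of $v$ gives $U\cap W\subseteq S$ and $a(U)\le a(S)$. Also $v(U)\ge v(T)>v(S)$, so $U\ne S$.

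If $U\supsetneq S$, then $U\setminus S\subseteq Z$. If $U\subsetneq S$, then $a(U)\le a(S)$ gives $S\setminus U\subseteq W$. In both cases $U\triangle Z\subsetneq S\triangle Z$, contradicting minimality. □

Let $(a_1,b_1),\dots,(a_s,b_s)$ be the types of the minimal members. By Lemma 5, we can number them so that

$$a_1>\dots>a_s,\qquad b_1<\dots<b_s .$$

In particular, $s\le n+1$. Let $\mathcal B_t$ be the family of all members of type $(a_t,b_t)$. Its members have size $|Z|-a_t+b_t$, which increases with $t$.

**Theorem 2.** *Let $\mathcal X\subseteq\{0,1\}^n$ be co-monotone and let $v$ be $Z$-regular.*

*(i) Each $\mathcal B_t$ contains a unique member $G_t(v)$ of largest weight. Every maximizer of $v$ over $\mathcal X$ is one of these members.*

*(ii) $G_1(v)\subset G_2(v)\subset\dots\subset G_s(v)$.*

*(iii) Let $v'$ be $Z$-regular and ordered like $v$, except that an element $j$ has overtaken its neighbor $i$. Then there is a possibly empty interval $I\subseteq[s]$ such that $G_t(v')$ arises from $G_t(v)$ by replacing $i$ with $j$ for $t\in I$, and $G_t(v')=G_t(v)$ for $t\notin I$.*

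*Proof.* **Part (i).** We show that the sets $S\triangle Z$ with $S\in\mathcal B_t$ are the bases of a matroid. Let $S,T\in\mathcal B_t$ and $e\in(S\triangle Z)\setminus(T\triangle Z)$. By the symmetry, assume $e\in Z$, so that $e\in T\setminus S$.

Apply Lemma 4(i). Lemma 5 excludes $S+e$, and it excludes $S+e-g$ with $g\in W$. Thus $S+e-g\in\mathcal B_t$ for some $g\in Z\cap(S\setminus T)$. This element $g$ lies in $(T\triangle Z)\setminus(S\triangle Z)$, which proves the base exchange axiom.

Every base has exactly $a_t$ elements in $Z$, so the matroid is the direct sum of its restrictions to $Z$ and $W$ [15]. On each of these sets the numbers $|v_i|$ are distinct. The base of least $|v|$-weight is therefore unique, and the greedy algorithm finds it on each side separately [6]. Part (i) now follows from (4).

**Part (ii).** Let $T=G_t(v)$ and $S=G_{t'}(v)$ with $t<t'$. We prove $T\cap Z\subseteq S$. The symmetry then gives $T\cap W\subseteq S$.

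If $e\in W\cap(T\setminus S)$, then Lemmas 4(ii) and 5 allow us to exchange $e$ for an element of $W\cap(S\setminus T)$ while staying in $\mathcal B_t$. Repeating this step, we obtain $T'\in\mathcal B_t$ with $T'\cap Z=T\cap Z$ and

$$J':=T'\cap W\ \subseteq\ J:=S\cap W .$$

One permutation sorts both of the following vectors.

| | $J'$ | $i\in Z$ | $J\setminus J'$ | $W\setminus J$ |
|---|---|---|---|---|
| $u$ | $L$ | $M+v_i$ | $-L$ | $-L$ |
| $u'$ | $L$ | $M+v_i$ | $0$ | $-L$ |

A maximizer $U$ of $u$ has $U\cap W=J'$ and $a(U)\le a_t$. By Lemma 5 it lies in $\mathcal B_t$, and hence $v(U\cap Z)\ge v(T\cap Z)$. By the direct sum property, $(U\cap Z)\cup(T\cap W)$ lies in $\mathcal B_t$. It weighs at least as much as $T$, so it equals $T$. Thus $U=T'$.

A maximizer $U$ of $u'$ has $U\cap W\subseteq J$ and $a(U)\le a_{t'}$. By Lemma 5 it lies in $\mathcal B_{t'}$ and satisfies $U\cap W=J$. It follows that $v(U)\ge v(S)$, so $U=S$.

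By Lemma 3, $T'$ and $S$ are nested. As $|T'|<|S|$, we get $T\cap Z\subseteq T'\subset S$.

**Part (iii).** The elements $i$ and $j$ have the same sign and are consecutive in the greedy order. Whether the greedy algorithm selects an element depends only on the set of elements scanned before it. So each $G_t$ changes at most in $i$ and $j$. Its size is fixed, and by optimality any change replaces $i$ with $j$.

By (ii), the indices $t$ with $i\in G_t(v)$ and $j\notin G_t(v)$ form an interval. If some but not all of these sets changed, the sets $G_t(v')$ would not be nested. Hence the indices that change form this whole interval or the empty set. □

## 5 Upper bounds for binary sets

This section shows that Theorem 1 has the right exponent. By Lemma 1, we may take $A$ generic in two respects. First, distinct subsets of $[n]$ have distinct images. Second, the equations $v_i(\lambda)=0$ and $v_i(\lambda)=v_j(\lambda)$ define $\binom{n+1}{2}$ distinct hyperplanes in $\mathbb R^{r-1}$. Let $\mathcal H$ be the family of these hyperplanes.

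### 5.1 Counting along a line

Call a line in $\mathbb R^{r-1}$ *regular* if it is contained in no member of $\mathcal H$ and none of its points lies on two members. Sign changes of the weights cut a regular line into at most $n+1$ open segments, which we call *phases*. In all phases together, at most $\binom n2$ *ties* $v_i=v_j$ occur.

Within one phase, the set $Z$ of positive weights is fixed, and so are $\mathcal B_1,\dots,\mathcal B_s$. Let $h_t$ be the largest weight in $\mathcal B_t$, as a function on the phase. Orient the line. By Theorem 2,

$$h_A=\max_{t\in[s]}h_t,\qquad h_t=\ell_t+\sum_{\tau:\ t\in I_\tau}\varphi_\tau . \tag{5}$$

Here $\ell_t$ is affine, $\tau$ runs over the ties of the phase, and $I_\tau$ is an interval. If $j$ overtakes $i$ at $\tau$, then $\varphi_\tau=\max\{0,v_j-v_i\}$.

Split $[s]$ recursively into two nearly equal intervals, by a fixed rule. This gives a binary tree of depth $d=\lceil\log_2s\rceil$. For each node $I$, define

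$$g_I=\max_{t\in I}h_t-\sum_{\tau:\ I\subseteq I_\tau}\varphi_\tau .$$

Each subtracted term occurs in every $h_t$ with $t\in I$, so $g_I$ is convex. Let $p(I)$ be its number of pieces.

**Lemma 6.** *In a phase with $K$ ties, $h_A$ has at most $s+(2d+1)K$ pieces, and $\sum_Ip(I)\le(d+1)(s+2dK)$.*

*Proof.* A leaf has $p(I)=1$. For a node $I'$ with parent $I$, let $k(I')$ be the number of ties with $I'\subseteq I_\tau$ and $I\not\subseteq I_\tau$.

Let $I'$ and $I''$ be the children of $I$. Then $g_I$ is the maximum of two convex functions: $g_{I'}$ plus $k(I')$ terms $\varphi_\tau$, and $g_{I''}$ plus $k(I'')$ such terms. Adding one term creates at most one more piece. A convex piecewise affine function is the maximum of its pieces, so

$$p(I)\le p(I')+k(I')+p(I'')+k(I'').$$

If $k(I')$ counts $\tau$, then the parent of $I'$ contains an endpoint of $I_\tau$, and the sibling of $I'$ does not count $\tau$. Hence each tie is counted at most twice at each depth. Unrolling the recursion shows that the values $p(I)$ at any one depth sum to at most $s+2dK$. This proves the second claim. The first follows because $h_A$ is $g_{[s]}$ plus at most $K$ terms $\varphi_\tau$. □

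### 5.2 Counting in any fixed rank

**Theorem 3.** *We have $B_2(n)=\mathcal O(n^2\log n)$. For every fixed $r\ge3$, we have $B_r(n)=\mathcal O(n^{2r-2}\log^2n)$.*

*Proof.* By Lemma 1, it suffices to count the pieces of $h_A$ for generic $A$.

**Part I: $r=2$.** The parameter space is itself a regular line. Summing Lemma 6 over its phases gives $(n+1)^2+\mathcal O(n^2\log n)$ pieces.

**Part II: $r\ge3$.** For each piece, choose a *witness* $\lambda$ that lies on no member of $\mathcal H$ and at which the corresponding member of $\mathcal X$ is the unique maximizer. Replace each $H\in\mathcal H$ by two translates, one on each side, so close that the closed slab between them contains no witness. Add the facet hyperplanes of a box that has all witnesses in its interior. Call the resulting family $\mathcal H'$.

Choose the offsets of the members of $\mathcal H'$ generically. Each flat of their arrangement is then a generic translate of a fixed subspace, and the following hold:

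- each line of the arrangement is regular and lies on exactly $r-2$ members of $\mathcal H'$;
- at each vertex of the arrangement, distinct subsets of $[n]$ have distinct weights.

The arrangement has $\mathcal O(n^{2r-2})$ cells and $\mathcal O(n^{2r-4})$ lines, and each edge belongs to at most $2^{r-2}$ cells.

Let $Q$ be a closed cell containing $k\ge1$ witnesses. It is a polytope disjoint from every member of $\mathcal H$. So $Z$ and the sets $G_t$ are constant on $Q$, and the functions $h_t$ are affine there. For an edge $e$ of $Q$, let $\nu(e)$ count the tree nodes $I$ for which the index attaining $\max_{t\in I}h_t$ differs at the two ends of $e$. We claim that

$$k\le1+\sum_{e\text{ edge of }Q}\nu(e). \tag{6}$$

The witnesses in $Q$ have $k$ distinct optimal indices. Hence at least $k-1$ nodes contain two or more of these indices. Let $I$ be such a node. If one index of $I$ were best within $I$ at every vertex of $Q$, it would be strictly best within $I$ throughout $Q$, which is impossible. The graph of $Q$ is connected, so $\nu(e)$ counts $I$ for some edge $e$. This proves (6).

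If $\nu(e)$ counts $I$, then $\max_{t\in I}h_t$ is not affine on $e$. No tie occurs on $e$, so the function $g_I$ for the phase containing $e$ has a breakpoint in the interior of $e$. Edges on one line have disjoint interiors. By Lemma 6, the values $\nu(e)$ along any one line therefore sum to $\mathcal O(n^2\log^2n)$. Summing (6) over the cells bounds the number of witnesses by

$$\mathcal O(n^{2r-2})+2^{r-2}\cdot\mathcal O(n^{2r-4})\cdot\mathcal O(n^2\log^2n)=\mathcal O(n^{2r-2}\log^2n).\qquad\square$$

Two comments on the scope of Theorem 3 are in order.

- Together with Theorem 1, it gives $B_2(n)=n^{2+o(1)}$. We do not know whether the logarithm is needed. For $r\ge3$, a polynomial gap to Corollary 1 remains.
- It bounds the length of the list, and hence the number of evaluations of $f$, but not the time needed to build the list. Given $\mathcal M$ and a membership test for $\mathcal X$, one obtains the list by keeping, among the feasible candidates of [9], one for each vertex of $\operatorname{conv}(A\mathcal X)$.

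## 6 Permutation-invariant sets with few values

This section turns to symmetric sets. The threshold lifting of [9] extends from supports to solutions if one uses a threshold between each two consecutive values. Each threshold then costs a factor $n$. We show that, for $q\le r$, all but two of these factors are necessary.

The construction runs $q-1$ copies of the weights (3) at different heights, one for each threshold. The terms $-\alpha\beta|S|^2$ are no longer cancelled. Instead, we keep only those orbits on which the total of all size-dependent terms takes one fixed value.

**Theorem 4.** *For fixed $2\le q\le r$, we have $P_{r,q}(n)=\Omega(n^{r+q-4})$ and $P_{r,q}(n)=\mathcal O(n^{r+q-2})$.*

*Proof.* Put $m=q-1$. For $x\in\{0,\dots,m\}^n$ and $l\in[m]$, let $U_l(x)=\{e:x_e\ge l\}$. Then $v^\top x=\sum_{l}v(U_l(x))$.

**Part I: upper bound.** By Lemma 1, assume that $A$ has distinct columns and is injective on $\mathcal X$. Each vertex $Ax$ is exposed by some $c$ for which $v=A^\top c$ has distinct entries. If $v_i>v_j$, then $x_i\ge x_j$, since otherwise swapping the two entries would improve $x$. So there are thresholds $\gamma_1,\dots,\gamma_m$, different from all entries of $v$, with $U_l(x)=\{i:v_i>\gamma_l\}$.

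Thus $x$ is determined by the cell containing $(c,\gamma)$ in the arrangement of the $mn$ hyperplanes $(A^\top c)_i=\gamma_l$. These hyperplanes pass through the origin of $\mathbb R^{r+m}$, so there are $\mathcal O(n^{r+m-1})=\mathcal O(n^{r+q-2})$ cells [5].

**Part II: the weights.** Put $p=r-1\ge m$, $N=\lfloor n/(2p)\rfloor$, $H=\alpha\beta N$ and $\Lambda=16mH+1$. The coordinates are of three kinds.

- For each $l\in[m]$, there is a copy $E_l$ of $E$, with weights $w_{\lambda_l}+13lH$.
- For each $l$ with $m<l\le p$ and each $t\in[N]$, there is a pair of elements with weights $\pm\Lambda(2\lambda_l-2t+1)$.
- The remaining $n-2pN$ elements have weight $-\Lambda$.

We consider only parameters with $|\lambda_l|\le\beta N$ for $l\le m$, and $\lambda_l\in\{0,\dots,N\}$ for $l>m$. Since $\beta\le3\alpha/2$, the weights (3) then lie in $[-6\beta^2N,\,2\beta^2N]\subseteq[-9H,\,3H]$. In each pair, one weight is at least $\Lambda$ and the other is at most $-\Lambda$.

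Let $F(\lambda)$ be the set of the $N(p-m)$ pair elements of positive weight. From heaviest to lightest, the elements fall into the strictly separated groups

$$F(\lambda),\ E_m,\ E_{m-1},\ \dots,\ E_1,\ \text{all other elements}. \tag{7}$$

**Part III: the set.** For $k\in\{0,\dots,2N\}^m$, define

$$O_k=\big\{x\in\{0,\dots,m\}^n:\ |U_l(x)|=N(p-m)+2N(m-l)+k_l\ \text{ for all } l\in[m]\big\},$$

$$\psi(k)=\sum_{l=1}^m\big(13Nl\,k_l-k_l^2\big).$$

Each $O_k$ is permutation-invariant, and $\psi(k)$ is an integer between $0$ and $26m^2N^2$. Hence there is a value $R$ such that at least

$$\frac{(N+1)^{2m}}{26m^2N^2+1}$$

pairs $(i,j)\in\{0,\dots,N\}^m\times\{0,\dots,N\}^m$ satisfy $\psi(i+j)=R$. Call these pairs *good*, and let $\mathcal X$ be the union of the sets $O_k$ with $\psi(k)=R$.

**Part IV: the vertices.** Fix $k$. By (7), a heaviest set of the size prescribed for $U_l$ consists of $F(\lambda)$, the groups $E_m,\dots,E_{l+1}$, and a heaviest $k_l$-element subset of $E_l$. Sets of this form are nested as $l$ varies. So the maximizers of $v(\lambda)$ on $O_k$ are exactly the vectors whose sets $U_l$ all have this form. By Lemma 2, their weight is

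$$C(\lambda)+\alpha\beta\,\psi(k)-\sum_{l=1}^m\ \min_{i'+j'=k_l}(\lambda_l-\xi_{i'j'})^2, \tag{8}$$

where $0\le i',j'\le N$ and $C(\lambda)$ does not depend on $k$. On $\mathcal X$, the second term is the constant $\alpha\beta R$.

Take a good pair $(i,j)$ and set $\lambda_l=\xi_{i_lj_l}$ for $l\le m$, so that $|\lambda_l|\le\beta N$. Choose $\lambda_l\in\{0,\dots,N\}$ freely for $l>m$. The numbers $\xi_{i'j'}$ are distinct, so the sum in (8) vanishes exactly when $k=i+j$. By the equality case of Lemma 2, the maximizer $x$ over $\mathcal X$ is unique, and $U_l(x)\cap E_l$ is the copy of $S_{i_lj_l}$.

This maximizer determines $(i,j)$. It also determines $F(\lambda)$, and hence $\lambda_{m+1},\dots,\lambda_p$. Lemma 1 now gives

$$V(\mathcal X,A)\ \ge\ \frac{(N+1)^{2m}\,(N+1)^{p-m}}{26m^2N^2+1}=\Omega(n^{p+m-2})=\Omega(n^{r+q-4}).\qquad\square$$

The theorem also bounds the cost of the fixed-support oracle assumed in [9].

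**Corollary 2.** *Fix $2\le q\le r$. There are permutation-invariant sets $\mathcal X\subseteq\{1,\dots,q\}^n$ and matrices $A\in\mathbb R^{r\times n}$ for which a single fixed-support subproblem requires $\Omega(n^{r+q-4})$ value and subgradient queries in the worst case over convex $f$. This holds even for randomized algorithms with success probability $2/3$. For $q=r$, the bound is $\Omega(n^{2r-4})$.*

*Proof.* Add the all-ones vector to every point of the set in Theorem 4. This translates $\operatorname{conv}(A\mathcal X)$ and gives every point the support $[n]$. Apply Proposition 1(ii). □
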